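# A short proof of the Brandwein–Strawderman domination theorem for spherically symmetric distributions with concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be spherically symmetric about $\theta$ in $p\ge4$ dimensions, and let the loss be a nondecreasing concave function of squared error. We give a short, self-contained proof of Brandwein and Strawderman's theorem that $(1-ar(\|X\|^2)/\|X\|^2)X$ has risk no larger than that of $X$, under their moment condition and for their whole range of $a$. Of $r$ we need only that it be nondecreasing with values in $[0,1]$; their assumption that $r(t)/t$ is nonincreasing is not used. The estimator is minimax exactly when $X$ is, and an example shows that this qualification is necessary.

*Key words and phrases.* Shrinkage estimation, spherical symmetry, concave loss, divergence theorem.

## 1. Introduction

Stein [10], James and Stein [8] and Baranchik [2] showed how to improve on the usual estimator of a normal mean by shrinking it. Brandwein [3] obtained such improvements under quadratic loss for spherically symmetric distributions in $p\ge4$ dimensions. Brandwein and Strawderman [4, Theorem 2.1] deduced from her theorem the corresponding result for the loss $f(\|\delta-\theta\|^2)$, with $f$ nondecreasing and concave. Both papers treat the estimators $(1-ar(\|X\|^2)/\|X\|^2)X$, where $0\le r\le1$, $r$ is nondecreasing and $r(t)/t$ is nonincreasing.

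The simplest earlier approach known to us is that of Brandwein and Strawderman [5]; see [6, Section 3.1] for an exposition and [7] for a recent version with concave loss. It combines the divergence theorem with two properties of $r(\|x\|^2)/\|x\|^2$. The first is superharmonicity. The second, for which one uses Anderson's theorem [1], is that its mean over a ball about $\theta$, multiplied by the squared radius, increases with the radius. To secure these properties, $r$ is assumed concave. This does not recover the whole theorem: $r(t)=\min\{1,\max(1/2,t)\}$ is allowed in [4], but for this choice superharmonicity fails.

Our observation is that the *cross term* in the conditional risk already increases with the radius. On each plane through $\theta$ it is the integral of a nonnegative function over a growing disc. Anderson's theorem is then unnecessary, and superharmonicity is needed only for one explicit function that does not involve $r$. In Section 2 this gives the domination theorem of [4], including the quadratic case on which it rested, from calculus alone. Neither concavity of $r$ nor monotonicity of $r(t)/t$ enters. We have not found the theorem in this generality in the literature.

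The other ingredients are borrowed. The tangent-line treatment of $f$ is from [4], and the use of the divergence theorem together with superharmonicity is from [5]. Our two sign comparisons are forms of the covariance inequality, long used in this subject (compare [2], [3], [11]). The planar step adapts the classical proof that circular means of a subharmonic function are convex in the logarithm of the radius.

Two conclusions of [4] need qualification. Strict improvement presupposes that $X$ has finite risk. Minimaxity is inferred there from the premise that $X$ is best invariant and minimax, and for concave loss this premise can fail. We prove minimaxity whenever the premise holds. Section 3 gives examples, including one where it does not, and Section 4 treats several observations.

## 2. Improved estimators of location under concave functions of quadratic loss

Let $X=\theta+Z$, where $Z$ has a fixed orthogonally invariant distribution on $\mathbb R^p$. Put
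$$R=\|Z\|,\qquad T=\|X\|^2,\qquad \kappa=(p-2)/p.$$
Let $f:[0,\infty)\to\mathbb R$ be nondecreasing and concave, with right derivative $f'$. The risk of an estimator $\delta$ is
$$\mathcal R(\delta,\theta)=E f(\|\delta(X)-\theta\|^2),\tag{2.1}$$
and the estimators under study are
$$\delta_{a,r}(X)=\bigl(1-a\,r(T)/T\bigr)X.\tag{2.2}$$

Given $R=\rho>0$, the vector $Z$ is uniform on the sphere of radius $\rho$. We write $E_\rho$ for expectation under this uniform distribution. The divergence theorem says that, for a smooth vector field $F$ on $\mathbb R^k$,
$$\operatorname*{Ave}_{\|z\|=\rho}\ z\cdot F(z)=\frac{\rho^2}{k}\operatorname*{Ave}_{\|z\|\le\rho}\ \operatorname{div}F(z).\tag{2.3}$$
We shall use it with $k=2$ and with $k=p$.

**Lemma 2.1.** *Let $p\ge4$, let $r:(0,\infty)\to[0,1]$ be nondecreasing, and fix $\theta$. For $\rho>0$ put $D(\rho)=E_\rho[r(T)\,Z\cdot X/T]$. Then*

(a) *$D$ is nondecreasing;*

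(b) *$D(\rho)\ge\kappa\rho^2E_\rho[r(T)/T]$.*

**Proof.** If $\theta=0$, then $D(\rho)=r(\rho^2)=\rho^2E_\rho[r(T)/T]$ and both claims are clear. Otherwise $T$ has no atoms under $E_\rho$, and $E_\rho T^{-1}<\infty$ because the sphere has dimension $p-1>2$. By dominated convergence we may therefore take $r$ smooth (extend it by zero and mollify), and replace the factor $1/T$ throughout by $w(X)$, where
$$w(x)=1/(\|x\|^2+\varepsilon),\qquad\varepsilon>0.$$

(a) Let $V$ be a two-dimensional subspace, with orthogonal projection $P$. For $z\in V$ write $x=\theta+z$ and $F(z)=r(\|x\|^2)\,w(x)\,Px$. This is a vector field on $V$ with $z\cdot F=rw\,z\cdot x$ and
$$\operatorname{div}F=2r'w\|Px\|^2+2rw\bigl(1-w\|Px\|^2\bigr)\ge0 .$$
By (2.3), the mean of $rw\,z\cdot x$ over the circle of radius $\rho$ in $V$ is $1/(2\pi)$ times the integral of $\operatorname{div}F$ over the enclosed disc. It is thus nondecreasing in $\rho$. Its average over a uniformly random $V$ is $D(\rho)$.

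(b) On $\mathbb R^p$ we have
$$\operatorname{div}(wx)=pw-2\|x\|^2w^2\ge(p-2)w,\qquad \nabla^2w=8\|x\|^2w^3-2pw^2\le0,$$
the last because $p\ge4$. By (2.3) applied to $\nabla w$, the spherical means of $w$ about $\theta$ decrease with the radius. Hence, by (2.3) applied to $wx$,
$$E_\rho[w(X)\,Z\cdot X]\ \ge\ \kappa\rho^2\operatorname*{Ave}_{\|z\|\le\rho}w(\theta+z)\ \ge\ \kappa\rho^2E_\rho w(X).$$
On the sphere, $Z\cdot X-\kappa\rho^2=(T-t_0)/2$, where $t_0=\|\theta\|^2+(2\kappa-1)\rho^2$. Since $(r(T)-r(t_0))(T-t_0)\ge0$,
$$E_\rho\bigl[r(T)w(X)(Z\cdot X-\kappa\rho^2)\bigr]\ \ge\ r(t_0)\,E_\rho\bigl[w(X)(Z\cdot X-\kappa\rho^2)\bigr]\ \ge\ 0.\qquad\square$$

**Theorem 2.1.** *Let $X$ be spherically symmetric about $\theta\in\mathbb R^p$, $p\ge4$, and let $f$ be nondecreasing and concave. Suppose that*

(i) *$r$ is nondecreasing and $0\le r\le1$;*

(ii) *$0<Ef'(R^2)<\infty$;*

(iii) *$0\le a\le(2(p-2)/p)/E_HR^{-2}$,*

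*where $E_H\varphi(R)=E[f'(R^2)\varphi(R)]/Ef'(R^2)$. Then*
$$\mathcal R(\delta_{a,r},\theta)\le\mathcal R(X,\theta)\quad\text{for all }\theta.$$
*If $X$ has finite risk, $a>0$ and $E_Hr(R^2)>0$ (as is the case when $r>0$), the inequality is strict at $\theta=0$. Finally, $\delta_{a,r}$ is minimax if and only if $X$ is.*

**Proof.** We may assume $a>0$. Then $E_HR^{-2}<\infty$, and since $f'(0)>0$ by (ii), $R>0$ almost surely. Put $b=(a/2\kappa)^{1/2}$ and
$$\Delta=R^2-\|\delta_{a,r}(X)-\theta\|^2=2a\,r(T)\,Z\cdot X/T-a^2r(T)^2/T .$$
Using $r^2\le r$ and part (b) of the lemma, and then part (a), we get
$$E_\rho\Delta\ \ge\ 2aD(\rho)\Bigl(1-\frac{b^2}{\rho^2}\Bigr)\ \ge\ 2aD(b)\Bigl(1-\frac{b^2}{\rho^2}\Bigr).\tag{2.4}$$
By concavity, $f(R^2-\Delta)\le f(R^2)-f'(R^2)\Delta$. Take expectations given $R$, insert (2.4), and integrate over $R$:
$$\mathcal R(\delta_{a,r},\theta)\ \le\ \mathcal R(X,\theta)-2aD(b)\,E[f'(R^2)]\,\bigl(1-b^2E_HR^{-2}\bigr).\tag{2.5}$$
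Here $D(b)\ge0$ by part (b), and the last factor is nonnegative by (iii). This proves the risk inequality.

At $\theta=0$ we have $E_\rho\Delta\ge2aD(\rho)(1-\kappa b^2/\rho^2)$ and $D(\rho)=r(\rho^2)$. As $\kappa<1$, the first inequality in (2.4) is strict wherever $r(\rho^2)>0$. Under the additional hypotheses, (2.5) is therefore strict.

Lastly, $\delta_{a,r}(\theta+Z)-\theta\to Z$ as $\|\theta\|\to\infty$. By Fatou's lemma and the risk inequality, the supremum of the risk of $\delta_{a,r}$ equals the constant risk of $X$. $\square$

The choice $r\equiv1$ gives the James–Stein estimator, and $r(t)=\min(1,t/a)$ gives its positive part.

**Remark.** The estimator $X$ is minimax exactly when it is best invariant, that is, when $c=0$ minimizes $EL(Z+c)$, where $L(z)=f(\|z\|^2)$. Necessity is clear. Sufficiency is the classical fact for which [4] cites Kiefer [9], and we recall the usual argument for completeness.

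Take $f(0)=0$ and let $m_k=\inf_cE[L(Z+c);R\le k]$. For any estimator $\delta$ and $n>k$, the substitution $x=\theta+Z$ gives
$$\int_{\|\theta\|\le n}\mathcal R(\delta,\theta)\,d\theta\ \ge\int_{\|x\|\le n-k}E[L(Z+\delta(x)-x);R\le k]\,dx .$$
Letting $n\to\infty$ shows that $\sup_\theta\mathcal R(\delta,\theta)\ge m_k$. Choose $c_k$ attaining $m_k$ to within $1/k$, and pass to a subsequence that converges or tends to infinity. The function $L$ is lower semicontinuous and tends to its supremum at infinity. In either case, then, Fatou's lemma gives $\sup_km_k\ge\inf_cEL(Z+c)=EL(Z)$.

## 3. Examples

In the first two examples, which are those of [4], the loss is $\|\delta-\theta\|^q$ with $0<q\le2$. Thus $E_HR^{-2}=ER^{q-4}/ER^{q-2}$. In both, $Z$ has a density that is nonincreasing in $\|z\|$, so among balls of a given radius the centered one is the most probable. It follows that $X$ is best invariant, and hence minimax. Throughout, $p\ge4$ and $r$ is any nondecreasing function with values in $[0,1]$.

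**3.1. The normal distribution.** If $X\sim N_p(\theta,I)$, then $E_HR^{-2}=1/(p+q-4)$. So $\delta_{a,r}$ is minimax for
$$0\le a\le\frac{2(p-2)(p+q-4)}{p}.$$
It is better than $X$ if, in addition, $a>0$ and $r\not\equiv0$. This now includes $r(t)=t^2/(1+t^2)$ and step functions, for which $r(t)/t$ is not monotone.

**3.2. The uniform distribution on a ball.** If $Z$ is uniform on $\{\|z\|\le S\}$, then $ER^s=pS^s/(p+s)$ for $s>-p$. So $\delta_{a,r}$ is minimax for
$$0\le a\le\frac{2(p-2)(p+q-4)}{p(p+q-2)}\,S^2 .$$
It is better than $X$ if, in addition, $a>0$ and $r>0$.

**3.3. Domination without minimaxity.** Let $Z$ be uniform on the unit sphere, and let $f(t)=\min(t,s)$ with $s>1$. Then $f'(R^2)=1$. All the hypotheses of Theorem 2.1, and those of [4, Theorem 2.1], hold for $r\equiv1$ and $0<a\le2\kappa$. Both $X$ and $\delta_{a,r}$ have supremum risk $1$.

For a unit vector $c$, however, $X+c$ has constant risk $E\min(2+2c\cdot Z,\,s)$. As $s\downarrow1$ this tends to $E\min(2+2c\cdot Z,\,1)<1$. Hence, for $s$ near $1$, $\delta_{a,r}$ is better than $X$ but is not minimax.

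## 4. Several observations

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $Y=Y(X_1,\dots,X_n)$ be an estimator equivariant under translations and orthogonal maps, such as the sample mean. Then $Y-\theta$ has an orthogonally invariant distribution that does not depend on $\theta$. As in [4, Section 4], the result for one observation therefore applies to $Y$: if $p\ge4$ and (i)–(iii) hold with $R=\|Y-\theta\|$, the risk of $\delta_{a,r}(Y)$ is nowhere larger than that of $Y$.
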